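# Signal detection for general heterogeneous signals: when is the mixture model right?

Claude

*Autonomous unpublished manuscript*

**Summary:** The theory of rare and weak signals is usually developed for an i.i.d. mixture of noise and signal. We study the problem that this mixture stands in for: $n$ independent observations have arbitrary fixed distributions, and it is unknown which observation has which. We give necessary and sufficient conditions for complete detection and for undetectability, on any sample space and without regularity assumptions. The main step shows that the Hellinger distance between a shuffled sample and the i.i.d. mixture is, up to universal constants, the Hilbert–Schmidt norm of an overlap matrix, capped at one. Earlier upper bounds involved its trace. It follows that any $o(n^{2/3})$ signals are undetectable exactly when their mixture is, and that the optimality of the $\Phi$-divergence tests carries over. The exponent $2/3$ is sharp. Beyond it a second detection boundary appears, which the $\Phi$-divergence tests miss and on which we determine the exact power.

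## 1 Introduction

Large screening studies, for instance in genomics or astronomy, ask whether a few of many measurements carry a signal. The signals need not resemble each other, since each affected gene has its own effect. Their positions are unknown. In this paper we determine when such signals can be detected.

Let $P_0$ be a known noise distribution on a measurable space, and let $P_1,\dots,P_n$ be arbitrary distributions on it, $n\ge2$. All these objects may depend on $n$, and limits are taken as $n\to\infty$. We call $P_i$ a signal if $P_i\ne P_0$. Given $X=(X_1,\dots,X_n)$ we test
$$\mathcal H_{0,n}:X\sim P_0^n\quad\text{versus}\quad \mathcal H_{1,n}:X\sim P_{\pi(1)}\otimes\dots\otimes P_{\pi(n)}\text{ for some permutation }\pi.\tag{1.1}$$
By symmetry, the smallest sum of the type 1 and the maximal type 2 error probability is $1-\|\mathbb P_n-P_0^n\|$. Here $\|\cdot\|$ is the variational distance and
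$$\mathbb P_n=\frac1{n!}\sum_\pi P_{\pi(1)}\otimes\dots\otimes P_{\pi(n)}.$$
The signals are *completely detectable* if $\|\mathbb P_n-P_0^n\|\to1$ and *undetectable* if $\|\mathbb P_n-P_0^n\|\to0$.

It is customary to replace $\mathbb P_n$ by $Q_n^n$, where $Q_n=n^{-1}\sum_{i=1}^nP_i$. With $k$ signals of average distribution $\mu_n$, this is the mixture $(1-\varepsilon_n)P_0+\varepsilon_n\mu_n$ with $\varepsilon_n=k/n$. Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance and put
$$D_n=n\,d^2(Q_n,P_0).$$
The mixture is undetectable iff $D_n\to0$ and completely detectable iff $D_n\to\infty$. Ingster [14] found the resulting boundary for normal mixtures. Donoho and Jin [10] showed that higher criticism attains it, and Jager and Wellner [15] did the same for a family of tests based on $\Phi$-divergences. Cai and Wu [7] and Kotekal [18] computed boundaries for general mixtures. Ditzhaus [8] proved that the whole family is optimal for wide classes of sparse and dense mixtures, and that it has no power on the boundary. The lower bounds in these papers concern product measures, as do those of Ditzhaus and Janssen [9] for non-identical mixtures. They do not decide (1.1), because $\mathbb P_n$ is not a product.

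The closest work on $\mathbb P_n$ is that of Han and Niles-Weed [12]. They express $\chi^2(\mathbb P_n\|Q_n^n)$ through the permanent of an overlap matrix and bound it by quantities that are at least of the order of the trace of the centered matrix, or of its square when the trace is small. Liang and Han [19] sharpen the resulting worst-case bounds over families of distributions. Earlier bounds of trace type are due to Roos [22], and Ehm [11] gave two-sided bounds on a two-point space. To our knowledge, neither matching bounds for every choice of $P_1,\dots,P_n$ nor a general criterion for (1.1) were known. We prove the following.

1. The Hellinger distance between $\mathbb P_n$ and $Q_n^n$ is determined, up to universal constants, by the Hilbert–Schmidt norm of the centered overlap matrix. Thus the joint law of two observations decides whether the whole sample is close to i.i.d. The proof rests on a new inequality for permanents.
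2. Complete detection and undetectability in (1.1) are characterized by explicit quantities. There are exactly four ways to detect completely, and each uses a linear or a quadratic statistic.
3. For $\varepsilon_n=n^{-\beta}$, the mixture model gives the right boundary for all signals if $\beta>1/3$. This covers the sparse case and part of the dense case. For $\beta<1/3$, signals can be completely detectable although $Q_n=P_0$.

Section 2 introduces a pair statistic and compares $\mathbb P_n$ with $Q_n^n$. Section 3 solves (1.1). Section 4 applies the results to sparse and dense signals and to Poisson approximation. Section 5 is a short discussion, and all proofs are in Section 6.

## 2 The pair statistic and the distance to the mixture

### 2.1 The test statistic

Let $\Lambda=nQ_n$ and $w_i=dP_i/d\Lambda$, chosen so that $w_i\ge0$ and $\sum_iw_i=1$. Then $w_i(x)$ is the posterior probability that an observation $x$ came from $P_i$. Let $\mathbf 1$ be the vector of ones and $J=\mathbf 1\mathbf 1^T/n$. Put $w=(w_1,\dots,w_n)^T$, $y=w-\mathbf 1/n$ and
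$$A=\int ww^T\,d\Lambda,\qquad B=\int yy^T\,d\Lambda=A-J .$$
Note that $|y|\le|w|\le1$. The overlap matrix $A$ is positive semidefinite and doubly stochastic. Hence $B\mathbf 1=0$, and $B$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n=0$. Our main quantity is the Hilbert–Schmidt (Frobenius) norm $\tau_n$ of $B$:
$$\tau_n^2=\|B\|_F^2=\sum_j\lambda_j^2=\|A\|_F^2-1 .$$
Under $\mathbb P_n$ the pair $(X_1,X_2)$ has $Q_n^2$-density $1-\frac n{n-1}\langle y(x_1),y(x_2)\rangle$. Its $\chi^2$-divergence from $Q_n^2$ is therefore $\tau_n^2/(n-1)^2$. This suggests rejecting for small values of
$$U_n=\sum_{i\ne j}\langle y(X_i),y(X_j)\rangle .$$

### 2.2 Divergences and limits

Throughout, $c$ and $C$ denote positive constants that may change from line to line. In the statements they are universal. Expanding the square of the likelihood ratio gives, as in [12], for any probability measure $R$ dominating $Q_n$,
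$$\int\Big(\frac{d\mathbb P_n}{dR^n}\Big)^2dR^n=\frac{n^n}{n!}\operatorname{per}G,\qquad G_{ij}=\frac1n\int\frac{dP_i}{dR}\,dP_j .\tag{2.1}$$
For $R=Q_n$ we have $G=A$.

**Theorem 2.1.** *Let $G$ be a positive semidefinite Hermitian $n\times n$ matrix with eigenvalues $\gamma_0>\gamma_1\ge\dots\ge\gamma_{n-1}$. Then*
$$\operatorname{per}G\le2\,\frac{n!}{n^n}\,\gamma_0^n\prod_{j\ge1}\Big(1-\frac{\gamma_j^2}{\gamma_0^2}\Big)^{-C}.$$

The spectral bound of [12] has the factors $(1-\gamma_j/\gamma_0)^{-1}$. In Theorem 2.1 small eigenvalues enter only through their squares, and this is the correct order.

**Theorem 2.2.** *For all $n\ge2$ and all $P_1,\dots,P_n$,*
$$c\min\{1,\tau_n^2\}\le d^2(\mathbb P_n,Q_n^n)\le C\min\{1,\tau_n^2\},\tag{2.2}$$
$$c\,\tau_n^2\le \mathrm{KL}(\mathbb P_n\|Q_n^n)\le\log\big(1+\chi^2(\mathbb P_n\|Q_n^n)\big)\le C\sum_j\log\frac1{1-\lambda_j^2}.\tag{2.3}$$

In particular, $\|\mathbb P_n-Q_n^n\|\to0$ iff $\tau_n\to0$. If $\lambda_1$ stays away from $1$, all terms in (2.3) have the same order, however large $\tau_n$ is.

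An eigenvalue close to $1$ may or may not separate $\mathbb P_n$ from $Q_n^n$. What matters is whether some count varies much less than it would in an i.i.d. sample. Define
$$\kappa_n=\sup_E\frac{nQ_n(E)Q_n(E^c)}{1+\sum_{i=1}^nP_i(E)P_i(E^c)},$$
where $E$ runs through the measurable sets. The next result is an analogue of the Kakutani and Feldman–Hájek dichotomies for shuffled samples.

**Theorem 2.3.** *If $\tau_n+\kappa_n$ is bounded, then $\mathbb P_n$ is contiguous to $Q_n^n$. If $\tau_n+\kappa_n\to\infty$, then $\|\mathbb P_n-Q_n^n\|\to1$.*

When no observation can be traced back to its source, the distance can be found exactly. Let $I$ be the identity matrix, and put
$$T_n=\sum_{i\ne j}\langle y(X_i),(I-B)^{-1}y(X_j)\rangle,\qquad t_n=-\sum_j\Big(\frac{\lambda_j}{1-\lambda_j}+\log(1-\lambda_j)\Big).$$

**Theorem 2.4.** *Suppose that $\delta_n=\sup_x|y(x)|\to0$, $\tau_n=O(1)$ and $\limsup\lambda_1<1$. Then*
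$$\frac{d\mathbb P_n}{dQ_n^n}-\exp\Big(\frac{t_n-T_n}2\Big)\to0\quad\text{in $Q_n^n$-probability},$$
*and*
$$\|\mathbb P_n-Q_n^n\|-\|N(0,I-B)-N(0,I)\|\to0 .$$

The proof also gives $\frac{n^n}{n!}\operatorname{per}A=\det(I-B^2)^{-1/2}+o(1)$. McCullagh [20] obtained this approximation under moment conditions on the entries of $nA$, and Harchaoui, Liu and Pal [13] proved related limit laws for a fixed kernel. In Theorem 2.4 the trace of $B$ may diverge.

## 3 Asymptotic power against general alternatives

We return to (1.1). One further quantity measures whether a single signal stands out from all $n$ noise variables:
$$V_n=\Big(\min_{1\le i\le n}\inf_E\{nP_0(E)+P_i(E^c)\}\Big)^{-1}\in[1,\infty].$$

**Theorem 3.1 (Complete detection).** *The signals are completely detectable if and only if*
$$D_n+V_n+\tau_n+\kappa_n\to\infty .$$

**Theorem 3.2 (No power).** *For all $n\ge2$ and all $P_0,P_1,\dots,P_n$,*
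$$c\min\{1,D_n+\tau_n^2\}\le d^2(\mathbb P_n,P_0^n)\le C\min\{1,D_n+\tau_n^2\}.$$
*In particular, the signals are undetectable if and only if $D_n+\tau_n\to0$.*

**Remark 3.3.** No term in Theorem 3.1 can be dropped, since each can diverge while the other three stay bounded.

- For $D_n$, take $P_0=N(0,1)$ and $P_i=N(1,1)$ for all $i$.
- For $V_n$, take a single signal that is singular to $P_0$.
- For $\kappa_n$, let $P_0$ be uniform on $(0,1)$, with half of the $P_i$ uniform on $(0,1/2)$ and half uniform on $(1/2,1)$.
- For $\tau_n$, see Section 4.2.

## 4 Application

### 4.1 Extension of the mixture results

Suppose that $P_i=P_0$ for $i>k$, where $1\le k\le n/2$, and that $P_1,\dots,P_k$ are arbitrary. Put $a_n=\max_{i\le k}A_{ii}\le1$. If each of these distributions occurs at least $m$ times, then $a_n\le1/m$.

**Theorem 4.1.** *We have*
$$\tau_n^2\le\frac{8k^3}{n^2}+\frac{2k}n+32a_nD_n\qquad\text{and}\qquad\kappa_n\le8+2D_n.\tag{4.1}$$
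*If $k=o(n^{2/3})$, then:*

*(a) The signals are undetectable iff $D_n\to0$, that is, iff their mixture is undetectable.*

*(b) They are completely detectable iff $D_n+V_n\to\infty$.*

*(c) If $D_n=O(1)$, then $\|\mathbb P_n-Q_n^n\|\to0$ iff $a_n\to0$. In that case every symmetric test has the same asymptotic power in both models.*

Now let the observations be $p$-values in $(0,1)$, so that $P_0$ is uniform, and let $\mathbb F_n$ be their empirical distribution function. For $s\in\mathbb R$ define $\phi_s$ by $\phi_s''(x)=x^{s-2}$ and $\phi_s(1)=\phi_s'(1)=0$. The statistics of [15, 8] are
$$S_n(s)=\sup_{X_{1:n}\le v<X_{n:n}}K_s(\mathbb F_n(v),v),\qquad K_s(u,v)=v\phi_s\Big(\frac uv\Big)+(1-v)\phi_s\Big(\frac{1-u}{1-v}\Big).$$
By Theorem 2.1 of [8], there are constants $r_n\sim\log\log n$ such that
$$nS_n(s)-r_n\ \text{ converges under $P_0^n$ to a continuous law.}\tag{4.2}$$
The detection results of [8] are all obtained by checking that, for some $v_n\in(0,1/2)$ with $nv_n\to\infty$,
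$$\frac{\sqrt{n/v_n}}{\log\log n}\Big(|Q_n(0,v_n]-v_n|+|Q_n(1-v_n,1)-v_n|\Big)\to\infty.\tag{4.3}$$

**Theorem 4.2.** *Let $k\le n/2$ and assume (4.3). Then for every $s\in\mathbb R$ a test $\mathbf 1\{S_n(s)>c_n(s)\}$ separates the hypotheses in (1.1) completely.*

Theorem 4.2 is a simple adaptation of the mixture argument. The matching lower bound is Theorem 4.1(a). Together they show that, for $\beta>1/3$, the boundaries and the optimality of $S_n(s)$ in Section 4 of [8] hold for all fixed signals whose *average* $\mu_n$ satisfies the assumptions made there. This includes the model of Cai and Wu. No condition is placed on the individual signals.

### 4.2 Dense spike signals

The following model spreads spikes, in the spirit of [17, 9], evenly over the unit interval. Let $h\ge0$ be measurable with compact support and $\sum_{j\in\mathbb Z}h(x-j)=1$ for all $x$. Examples are $\mathbf 1_{[0,1)}$ and the B-splines. Let $P_0$ be uniform, and let $m$ divide $k$. For each $j=1,\dots,m$, exactly $k/m$ signals have the density
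$$x\mapsto m\sum_{l\in\mathbb Z}h\big(m(x+l)-j\big).$$
Then $Q_n=P_0$, so the mixture model contains no signal at all. Put $\sigma^2=\sum_{l\in\mathbb Z}\big(\int h(x)h(x-l)\,dx\big)^2$.

**Theorem 4.3.** *Let $k\sim n^{1-\beta}$ and $m\sim n^r$ with $0<\beta<1$ and $0<r\le1-\beta$. The detection boundary is $r=2\beta$:*

*(a) If $r>2\beta$, the test $\mathbf 1\{U_n<-\tau_n^2/2\}$ separates the hypotheses completely.*

*(b) If $r=2\beta$, the smallest sum of error probabilities tends to $2N(0,1)(\sigma/\sqrt8,\infty)$.*

*(c) If $r<2\beta$, the signals are undetectable.*

*In all three cases, and for every $s\in\mathbb R$, the sum of error probabilities of any test $\mathbf 1\{S_n(s)>c_n(s)\}$ tends to $1$.*

Here $\operatorname{tr}B$ is of order $n^{r-\beta}$, so a bound of trace type gives (c) only for $r<\beta$. For $h=\mathbf 1_{[0,1)}$ and $m=k$ we have $\tau_n^2=k^2(k-1)/n^2$. Hence the condition $k=o(n^{2/3})$ in Theorem 4.1(a) cannot be weakened.

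### 4.3 Poisson approximation

Let $\nu_1,\dots,\nu_n$ be sub-probability measures with sum $\nu$. Independently for each $i$, a source emits at most one point, and this point exists and lies in $E$ with probability $\nu_i(E)$. Let $\Xi$ be the law of the resulting point process, and let $\Pi_\nu$ be the law of the Poisson process with intensity $\nu$.

**Theorem 4.4.** *With $G_{ij}=\int(d\nu_i/d\nu)\,d\nu_j$,*
$$c\min\{1,\|G\|_F^2\}\le d^2(\Xi,\Pi_\nu)\le C\min\{1,\|G\|_F^2\}.$$

On a one-point space, two-sided bounds are known for the variational distance [3] and for informational divergences [5]. The bounds of Roos [23] for general spaces are of trace type.

## 5 Discussion

The mixture model keeps the average of the distributions and forgets that each is used exactly once. Our results measure what is lost. With $o(n^{2/3})$ signals the undetectable area does not change, so the $\Phi$-divergence tests keep their optimality. With more signals, the information may lie entirely in the repulsion between observations.

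Some questions remain. Like the likelihood ratio test, $U_n$ and $T_n$ use the list of distributions, though not its order, and we have not studied adaptation to an unknown list. The upper bound in (2.3) is not sharp for every system with $\lambda_1$ near $1$. Finally, (2.2) places the variational distance between constant multiples of $\tau_n^2$ and $\tau_n$ when $\tau_n\le1$, but does not give its exact order.

## 6 Proofs

We write $Q=Q_n$, $\tau=\tau_n$, $L=d\mathbb P_n/dQ^n$ and $Pf=\int f\,dP$. Densities of $P_0$ and $Q$ with respect to $P_0+Q$ are $p_0$ and $q$. A symmetric statistic has the same law under $\mathbb P_n$ as under $\bigotimes_iP_i$. Symmetric matrices are ordered as quadratic forms. If $-M\le H\le M$, then $\|H\|_{op}\le\|M\|_{op}$, and $\|H\|_F\le\|M\|_F$ because $\operatorname{tr}\big((M-H)(M+H)\big)\ge0$.

The first lemma combines known Gaussian inequalities in the manner of [4].

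**Lemma 6.1.** *Let $g$ be standard normal in $\mathbb R^N$. Let $F\in C^2(\mathbb R^N)$ satisfy $\|\nabla^2F\|_{op}\le1/2$ and $\|\nabla^2F\|_F\le K$ everywhere. Then*
$$\log \mathrm Ee^{F(g)}\le \mathrm EF(g)+2|\mathrm E\nabla F(g)|^2+2K^2 .$$

*Proof.* We use two consequences of the Gaussian logarithmic Sobolev inequality. The first is $\mathrm Ee^{F-\mathrm EF}\le \mathrm Ee^{|\nabla F|^2}$, see [6, Theorem 2.1]. The second is $\mathrm Ee^{f^2}\le\exp\big(\mathrm Ef^2/(1-2l^2)\big)$ for $l$-Lipschitz $f$ with $2l^2<1$, see [1, 6]. Apply it to $f=|\nabla F|$ with $l=1/2$. The Gaussian Poincaré inequality for each partial derivative gives $\mathrm E|\nabla F|^2\le|\mathrm E\nabla F|^2+K^2$. ∎

Let $CN(0,\Sigma)$ denote the circular complex normal law with covariance $\Sigma$. The next lemma is the key step. It contains no trace term because $\log|z|^2$ is harmonic near the unit circle.

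**Lemma 6.2.** *There are universal $\theta\in(0,1)$ and $C$ with the following property. If $b\sim CN(0,\Sigma)$ with $\|\Sigma\|_{op}\le\theta$, and $a\in\mathbb C^n$ satisfies $\Sigma a=0$ and $|a|^2\le n$, then*
$$\mathrm E\prod_{i=1}^n|a_i+b_i|^2\le\exp(C\|\Sigma\|_F^2).$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. Fix a smooth, positive, nondecreasing $\psi$ on $[0,\infty)$ with $\psi(x)\ge x$ and equality for $x\ge1/4$. Put $\varphi(z)=\log\psi(|z|^2)$ and $u(z)=\big||z|-1\big|$. Then $\varphi(z)\ge\log|z|^2$, and the derivatives of $\varphi$ of orders $1$ to $4$ are bounded. Moreover,
$$\varphi(z)\le|z|^2-1-\tfrac13u(z)^2,\qquad|\nabla\varphi(z)-2z|\le Cu(z),\qquad|\Delta\varphi(z)|\le Cu(z)^2.\tag{6.1}$$
The first bound follows from $\log|z|\le|z|-1$ if $|z|\ge1/2$, and from $\varphi\le-\log4$ otherwise. The second holds because $\nabla\varphi(z)-2z$ is Lipschitz and vanishes on the unit circle. The third holds because $\Delta\varphi$ is bounded and vanishes for $|z|\ge1/2$.

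Define $F(b)=\sum_i\big(\varphi(a_i+b_i)-2\langle a_i,b_i\rangle\big)$. Since $\Sigma a=0$, we have $\sum_i\langle a_i,b_i\rangle=0$ almost surely, so $\prod_i|a_i+b_i|^2\le e^{F(b)}$.

Put $\sigma_i^2=\Sigma_{ii}\le\theta$ and $W=\sum_iu(a_i)^2$, and note that $\sum_i\sigma_i^4\le\|\Sigma\|_F^2$. Each $b_i$ is rotation invariant. Taylor's formula and (6.1) therefore give
$$\mathrm E\varphi(a_i+b_i)\le\varphi(a_i)+\tfrac14\sigma_i^2\Delta\varphi(a_i)+C\sigma_i^4,\qquad|\mathrm E\nabla\varphi(a_i+b_i)-2a_i|\le C\big(u(a_i)+\sigma_i^2\big).$$
Summing, and using (6.1) and $|a|^2\le n$, we get
$$\mathrm EF(b)\le-(\tfrac13-C\theta)W+C\|\Sigma\|_F^2,\qquad|\mathrm E\nabla F(b)|^2\le C(W+\|\Sigma\|_F^2).$$

As a vector in $\mathbb R^{2n}$ we can write $b=\Gamma^{1/2}g$, where $\Gamma$ has the eigenvalues of $\Sigma/2$, each twice. The Hessian of $g\mapsto F(\Gamma^{1/2}g)$ lies between $-C\Gamma$ and $C\Gamma$. Its mean gradient has squared norm at most $\theta|\mathrm E\nabla F(b)|^2$. For small $\theta$, Lemma 6.1 applies and yields
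$$\log \mathrm Ee^{F(b)}\le-(\tfrac13-C\theta)W+C\|\Sigma\|_F^2 .$$
The constant $C$ does not depend on $\theta\in(0,1)$, so we may also require $C\theta\le1/3$. ∎

**Proof of Theorem 2.1.** By homogeneity let $\gamma_0=1$. Split the spectral decomposition as $G=G'+\Sigma$, where $\Sigma$ collects the eigenvalues that are at most $\theta/e$. Let $a\sim CN(0,G')$ and $b\sim CN(0,\Sigma)$ be independent. Then $\Sigma a=0$. Wick's formula, used for permanents in [2, 12], states that $\operatorname{per}G=\mathrm E\prod_i|a_i+b_i|^2$.

Put $t=\max\{|a|^2/n,1/e\}$. Conditionally on $a$, apply Lemma 6.2 to $a/\sqrt t$ and $b/\sqrt t$. This gives
$$\operatorname{per}G\le e^{C\|\Sigma\|_F^2}\,\mathrm Et^n\le e^{C\|\Sigma\|_F^2}\big(e^{-n}+n^{-n}\mathrm E|a|^{2n}\big).$$
The variable $|a|^2$ is a sum of independent exponential variables whose means are the $\gamma_j>\theta/e$. So $\mathrm E|a|^{2n}/n!$ is the sum of all monomials of degree $n$ in these $\gamma_j$. Since $\gamma_0=1$, this sum is at most $\prod_{j\ge1,\,\gamma_j>\theta/e}(1-\gamma_j)^{-1}$. Also $e^{-n}\le n!/n^n$.

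Finally, $e^{\gamma^2}\le(1-\gamma^2)^{-1}$ for $\gamma\in[0,1)$. For $\gamma>\theta/e$ we have $1+\gamma\le e^{(e/\theta)\gamma^2}$, and hence $(1-\gamma)^{-1}\le(1-\gamma^2)^{-1-e/\theta}$. ∎

**Proof of Theorem 2.2.** If $\tau=0$, all $P_i$ equal $Q$. So let $\tau>0$. We use the standard inequalities $d^2\le2$ and $d^2\le\mathrm{KL}\le\log(1+\chi^2)$.

*1. Upper bounds.* If $\tau\ge1/2$, the bound in (2.2) is trivial. The bound in (2.3) is then either trivial ($\lambda_1=1$) or follows from (2.1) and Theorem 2.1, since $\log2\le4\tau^2$.

For $\tau<1/2$ we use an expansion from [12]. Let $b\sim CN(0,B)$ and $\zeta\sim CN(0,1)$ be independent, and let $e_\ell$ be the elementary symmetric polynomials. For $x\ge0$, Wick's formula applied to $\zeta\mathbf 1/\sqrt n+\sqrt x\,b$ gives
$$p(x):=\frac{n^n}{n!}\operatorname{per}(J+xB)=\sum_{\ell=0}^n\alpha_\ell x^\ell,\qquad \alpha_\ell=\frac{n^\ell(n-\ell)!}{n!}\,\mathrm E|e_\ell(b)|^2\ge0.\tag{6.2}$$
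Here $\alpha_0=1$, and $\alpha_1=0$ because $B\mathbf 1=0$. Take $x=1/(2\tau)>1$. Then $\|xB\|_F=1/2$, so $p(x)\le C$ by Theorem 2.1. Therefore $\chi^2=p(1)-1\le p(x)/x^2\le4C\tau^2$, which gives both upper bounds.

*2. The lower bound in (2.2).* Let $Y_i$ be independent vectors with means $m_i$ and second moment matrices $M_i$. Put $m=\sum_im_i$ and $U=\sum_{i\ne j}\langle Y_i,Y_j\rangle$. With $\xi_i=Y_i-m_i$,
$$U-\mathrm EU=2\sum_i\langle\xi_i,m-m_i\rangle+2\sum_{i<j}\langle\xi_i,\xi_j\rangle,$$
and all summands are uncorrelated. Hence
$$\mathrm EU=|m|^2-\sum_i|m_i|^2,\qquad \operatorname{Var}U\le4\sum_i(m-m_i)^TM_i(m-m_i)+2\Big\|\sum_iM_i\Big\|_F^2.\tag{6.3}$$
Take $Y_i=y(X_i)$. Under both $Q^n$ and $\bigotimes_iP_i$ we have $m=0$, $M_i\le I$ and $\sum_iM_i=B$. In the first case $m_i=0$, and in the second $m_i$ is the $i$th column of $B$. Thus
$$\mathrm E_{Q^n}U_n=0,\quad \operatorname{Var}_{Q^n}U_n\le2\tau^2,\quad \mathrm E_{\mathbb P_n}U_n=-\tau^2,\quad \operatorname{Var}_{\mathbb P_n}U_n\le6\tau^2.\tag{6.4}$$
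By the Cauchy–Schwarz inequality,
$$\tau^4\le2d^2(\mathbb P_n,Q^n)\big(\mathrm E_{\mathbb P_n}U_n^2+\mathrm E_{Q^n}U_n^2\big).$$
So $d^2(\mathbb P_n,Q^n)\ge\tau^2/(16+2\tau^2)$.

*3. The lower bound in (2.3).* Let $0<t\le1/22$, and let $g$ be standard normal in $\mathbb R^n$. We have $U_n=|\sum_iY_i|^2-\sum_i|Y_i|^2$ and $e^{-t|v|^2}=\mathrm Ee^{\mathrm i\sqrt{2t}\langle g,v\rangle}$. Therefore
$$\mathrm E_{Q^n}e^{-tU_n}=\mathrm E\Big(1+\frac{z(g)}n\Big)^n,\qquad z(g)=\int\big(e^{\mathrm i\sqrt{2t}\langle g,y\rangle+t|y|^2}-1\big)\,d\Lambda .$$
Here $\mathrm Ez(g)=0$ and $\mathrm E\nabla z(g)=\mathrm i\sqrt{2t}\int y\,d\Lambda=0$. The Hessians of the four functions $F=\pm\operatorname{Re}z\pm\operatorname{Im}z$ lie between $-11tB$ and $11tB$. Since $|1+z/n|^n\le e^{|z|}\le\sum_Fe^F$, Lemma 6.1 gives $\mathrm E_{Q^n}e^{-tU_n}\le4\exp(242t^2\tau^2)$.

The variational inequality for KL, with $t=1/484$, now yields
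$$\mathrm{KL}(\mathbb P_n\|Q^n)\ge-t\,\mathrm E_{\mathbb P_n}U_n-\log \mathrm E_{Q^n}e^{-tU_n}\ge\tau^2/968-\log4 .$$
This settles large $\tau$. For bounded $\tau$ use Step 2 and $\mathrm{KL}\ge d^2$. ∎

**Proof of Theorem 2.3.** The second assertion is the case $P_0=Q$ of the sufficiency part of Theorem 3.1, whose proof does not use the present theorem. So assume $\tau_n,\kappa_n\le K$ with $K\ge1$. We shall create a spectral gap by doubling $Q$ on a set of probability $O(1/n)$. Put $\mathcal E(f)=\sum_i\operatorname{Var}_{P_i}f$.

*1. A weak Poincaré inequality.* We show, by a Cheeger argument as in [21], that
$$n\operatorname{Var}_Qf\le8K^2\mathcal E(f)+16K\eta^2\qquad\text{whenever }|f|\le\eta.\tag{6.5}$$
Let $u$ be the positive or the negative part of $f$ minus a $Q$-median of $f$. The sets $E_t=\{u^2>t\}$, $t>0$, have $Q(E_t)\le1/2$. Hence $\Lambda(E_t)\le2K(1+\mathcal E(\mathbf 1_{E_t}))$. By the Cauchy–Schwarz inequality,
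$$\int_0^\infty\mathcal E(\mathbf 1_{E_t})\,dt=\frac12\sum_i\iint|u^2(x)-u^2(x')|\,dP_i(x)\,dP_i(x')\le\sqrt{2\mathcal E(u)\Lambda u^2}.$$
Integration over $0<t<\sup u^2$ gives $\Lambda u^2\le2K\sup u^2+2K\sqrt{2\mathcal E(u)\Lambda u^2}$. Thus $\Lambda u^2\le4K\sup u^2+8K^2\mathcal E(u)$. For the two choices of $u$, the values $\mathcal E(u)$ sum to at most $\mathcal E(f)$, and the values $\sup u^2$ to at most $4\eta^2$. This proves (6.5).

*2. The exceptional set.* The operator $f\mapsto\sum_i(P_if)w_i$ on $L^2(\Lambda)$ has the same nonzero eigenvalues as $A$ and fixes the constants. Its quadratic form is $\sum_i(P_if)^2=\Lambda f^2-\mathcal E(f)$. In the orthogonal complement of the constants, let $\psi_1,\dots,\psi_l$ be an orthonormal eigenbasis for the eigenvalues above $1/2$. Then $l\le4K^2$. Put
$$\eta=(64K)^{-1/2},\qquad S=\Big\{\sum_j\psi_j^2>\eta^2\Big\},\qquad s=\Lambda(S)\le256K^3 .$$

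Let $\Lambda f=0$ and $\Lambda f^2=1$. Write $f=f_1+f_2$, where $f_1$ is the projection onto the span of the $\psi_j$. Then $\Lambda f_2^2\le2\mathcal E(f)$, and $|f_1|\le\eta$ outside $S$. Let $\hat f$ be $f$ clipped to $[-\eta,\eta]$, so that $\mathcal E(\hat f)\le\mathcal E(f)$. We have $|f-\hat f|\le|f_2|$ outside $S$ and $|f-\hat f|\le|f|$ on $S$. By (6.5),
$$1\le2n\operatorname{Var}_Q\hat f+2\Lambda(f-\hat f)^2\le\tfrac12+(16K^2+4)\mathcal E(f)+2\int_Sf^2d\Lambda .$$
By homogeneity,
$$\Lambda f^2\le40K^2\Big(\mathcal E(f)+\int_Sf^2d\Lambda\Big)\qquad\text{whenever }\Lambda f=0.\tag{6.6}$$

*3. Change of measure.* Let $d\Lambda^*=(1+\mathbf 1_S)\,d\Lambda$ and $R=\Lambda^*/(n+s)$. The matrix in (2.1) is $(1+s/n)G^*$, where
$$G^*=\int\frac{ww^T}{1+\mathbf 1_S}\,d\Lambda\le A .$$
Hence $\|G^*\|_F^2\le K^2+1$. The top eigenvalue of $G^*$ lies between $\mathbf 1^TG^*\mathbf 1/n=1-s/(2n)$ and $1$.

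The matrix $G^*$ is the Gram matrix of the functionals $f\mapsto P_if$ on $L^2(\Lambda^*)$. Its nonzero eigenvalues are therefore those of the form $\sum_i(P_if)^2$ on that space. On the hyperplane $\Lambda f=0$, (6.6) and $\Lambda^*\le2\Lambda$ give
$$\sum_i(P_if)^2=\Lambda^*f^2-\mathcal E(f)-\int_Sf^2d\Lambda\le\Big(1-\frac1{80K^2}\Big)\Lambda^*f^2 .$$
By the min-max principle, the second eigenvalue of $G^*$ is at most $1-1/(80K^2)$. Theorem 2.1 and (2.1) now show that $\chi^2(\mathbb P_n\|R^n)$ is bounded for large $n$. Moreover,
$$1+\chi^2(R^n\|Q^n)=\Big(\frac{n(n+3s)}{(n+s)^2}\Big)^n\le e^s .$$
So $\mathbb P_n$ is contiguous to $R^n$, and $R^n$ is contiguous to $Q^n$. ∎

**Proof of Theorem 2.4.** In this proof constants may depend on the assumed bounds for $\tau_n$ and $\lambda_1$. Let $N_0=N(0,I)$ and $N_1=N(0,I-B)$. In coordinates $Z_j$ along an eigenbasis of $B$,
$$L^\circ=\frac{dN_1}{dN_0}=e^{(t_n-T^\circ)/2},\qquad T^\circ=\sum_j\frac{\lambda_j}{1-\lambda_j}(Z_j^2-1).$$
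Direct calculation shows that $t_n$ is bounded, that $T^\circ$ is tight under both laws, and that
$$\mathrm E_{N_0}(L^\circ)^2=\prod_j(1-\lambda_j^2)^{-1/2},\qquad \mathrm E_{N_0}(L^\circ)^3=\prod_j(1-\lambda_j)^{-1}(1+2\lambda_j)^{-1/2}\le C .$$
We match second moments, as in Janson [16].

*1. The second moment.* Let $b\sim CN(0,B)$ and $s_j=\sum_ib_i^j$. Then $s_1=0$. Since $B$ is real, $s_2=\sum_j\lambda_j\zeta_j^2$ with independent $\zeta_j\sim CN(0,1)$. Fix $x>1$ with $x\limsup\lambda_1<1$. For large $n$ and $0\le x'\le x$,
$$\prod_j(1-x'^2\lambda_j^2)^{-1/2}=\mathrm E|e^{-x's_2/2}|^2=\sum_{l\ge0}x'^{2l}\,\frac{\mathrm E|s_2|^{2l}}{(2^l\,l!)^2}.\tag{6.7}$$
The series (6.2) and (6.7) have nonnegative coefficients and are bounded at $x$, the former by Theorem 2.1. Their tails at $1$ are therefore uniformly small.

The columns of $B$ are the vectors $P_iy$, so $|B_{ii'}|\le\delta_n$. For $j\ge3$ it follows that
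$$\mathrm E|s_j|^2=j!\sum_{i,i'}B_{ii'}^j\le j!\,\delta_n^{j-2}\tau^2\to0 .$$
Moments of Gaussian polynomials of fixed degree are equivalent. So all moments of $s_j$ tend to $0$ for $j\ge3$, and those of $s_2$ are bounded. By Newton's identities, in $L^2$ we have $e_{2l}(b)-(-s_2/2)^l/l!\to0$ and $e_{2l+1}(b)\to0$ for fixed $l$. Thus the two series agree termwise in the limit, and
$$\mathrm E_{Q^n}L^2-\mathrm E_{N_0}(L^\circ)^2\to0.\tag{6.8}$$

*2. The law of $T_n$.* Work under either $Q^n$ or $\bigotimes_iP_i$, with $Y_i=y(X_i)$ and the notation of (6.3). Put $W=(I-B)^{-1}$. Following Lindeberg's method for multilinear forms [24], replace the $Y_i$ one at a time by independent normal vectors $Y_i^\circ$ with the same first two moments. At step $i$ the statistic depends on the $i$th vector only through $2\langle WY_i,S_i\rangle$, where $S_i$ is the sum of the other vectors.

For fixed $u$, the variable $\langle u,S_i\rangle$ has mean $-\langle u,m_i\rangle$. Its squared mean and its variance are both at most $u^TBu$. Rosenthal's inequality gives
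$$\mathrm E|\langle u,S_i\rangle|^3\le C(u^TBu)^{3/2}+C\delta_n|u|\sum_ju^TM_ju\le C|u|\,u^TBu .$$
For $u=WY_i$ the right side has expectation at most $C\delta_n\operatorname{tr}(BM_i)$. The same holds for $u=WY_i^\circ$, by the Cauchy–Schwarz inequality and Gaussian moment equivalence. So for a test function with three bounded derivatives, the total replacement error is $O(\delta_n\tau^2)\to0$.

After the replacement the statistic is $\langle S,WS\rangle-\sum_i\langle Y_i^\circ,WY_i^\circ\rangle$, where $S=\sum_iY_i^\circ$ has law $N(0,B)$ or $N(0,B-B^2)$, respectively. The subtracted sum has mean $\operatorname{tr}(WB)$ and variance at most $C\sum_i\|M_i\|_F^2$. Let $Y_i'$ be an independent copy of $Y_i$. Since $\langle Y_i,Y_i'\rangle\ge-1/n$,
$$\sum_i\|M_i\|_F^2=\sum_i\mathrm E\langle Y_i,Y_i'\rangle^2\le\delta_n^2\sum_i\mathrm E\Big(\langle Y_i,Y_i'\rangle+\frac2n\Big)\le\delta_n^2(\tau^2+2)\to0 .$$
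Hence the bounded Lipschitz distance between the law of $T_n$ under $Q^n$ and that of $T^\circ$ under $N_0$ tends to $0$. The same is true for $\mathbb P_n$ and $N_1$.

*3. Conclusion.* For fixed $K>1$ put $f(t)=\min\{K,e^{(t_n-t)/2}\}$. By (6.8) and Step 2,
$$\begin{aligned}\mathrm E_{Q^n}(L-f(T_n))^2&=\mathrm E_{Q^n}L^2-2\mathrm E_{\mathbb P_n}f(T_n)+\mathrm E_{Q^n}f(T_n)^2\\&=\mathrm E_{N_0}(L^\circ-K)_+^2+o(1)\le C/K+o(1).\end{aligned}$$
Since $T_n$ is tight, letting $K\to\infty$ proves the first claim. Together with Step 2 it also gives $\mathrm E_{Q^n}(1-L)_+-\mathrm E_{N_0}(1-L^\circ)_+\to0$, which is the second. ∎

**Lemma 6.3.** *We always have $d^2(\mathbb P_n,P_0^n)\ge d^2(Q^n,P_0^n)=2-2(1-D_n/(2n))^n$.*

*Proof.* Let $f=\sqrt{(p_0+\eta)/(q+\eta)}$ with $\eta>0$. By the Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means,
$$\Big(\int\sqrt{d\mathbb P_n\,dP_0^n}\Big)^2\le\Big(\prod_iP_if\Big)\big(P_0(1/f)\big)^n\le\big(Qf\cdot P_0(1/f)\big)^n .$$
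As $\eta\downarrow0$, both $Qf$ and $P_0(1/f)$ tend to $\int\sqrt{dQ\,dP_0}=1-D_n/(2n)$. ∎

**Proof of Theorem 3.1.**

*1. Sufficiency.* By passing to subsequences, it is enough to treat four cases.

(i) If $D_n\to\infty$, apply Lemma 6.3.

(ii) If $V_n\to\infty$, choose $i$ and $E$ with $nP_0(E)+P_i(E^c)\to0$. Reject when some observation lies in $E$.

(iii) Let $D_n=O(1)$ and $\tau\to\infty$. Put $m=nP_0y=n(P_0-Q)y$ and $M=nP_0(yy^T)$. From $p_0\le2q+2(\sqrt{p_0}-\sqrt q)^2$ and $|y|\le1$ we get $M\le2B+2M'$, where $M'\ge0$ and $\operatorname{tr}M'\le D_n$. So $\|M\|_F\le2\tau+2D_n$ and $\|M\|_{op}=O(1)$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\langle m,v\rangle^2\le2D_n(v^TMv+v^TBv)=O(1).$$
By (6.3), under $P_0^n$ the statistic $U_n$ has nonnegative mean and variance $O(\tau^2)$. By (6.4) and Chebyshev's inequality, both errors of the test $\mathbf 1\{U_n<-\tau^2/2\}$ tend to $0$.

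(iv) Let $D_n=O(1)$ and $\kappa_n\to\infty$. Choose $E$ for which the ratio defining $\kappa_n$ diverges. Taking complements, we may assume $P_0(E)\le1/2$. Let $N$ be the number of observations in $E$, with variance $v_1$ under $\mathbb P_n$ and $v_0$ under $P_0^n$. Since
$$nQ(E)\le2nP_0(E)+2D_n\le4v_0+2D_n,$$
we have $v_0/(1+v_1)\to\infty$. Reject when $|N-nQ(E)|\le\big((1+v_1)v_0\big)^{1/4}$. The power tends to $1$ by Chebyshev's inequality. The level tends to $0$ because the point probabilities of the binomial law are $O(v_0^{-1/2})$.

*2. Necessity.* Suppose that along a subsequence all four quantities are at most $K\ge1$. Let $E=\{q>8K^2p_0\}$. On $E$ we have $(\sqrt q-\sqrt{p_0})^2\ge q/4$. Hence $nQ(E)\le4K$ and $nP_0(E)\le1/(2K)$. Since $V_n\le K$, every $i$ satisfies $P_i(E^c)\ge1/(2K)$. The event $\Omega_n$ that no observation lies in $E$ therefore has
$$\mathbb P_n(\Omega_n)=\prod_iP_i(E^c)\ge\exp\Big(-\sum_i\frac{P_i(E)}{P_i(E^c)}\Big)\ge e^{-8K^2}.$$
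Writing $q^2/p_0=(q-p_0)^2/p_0+2q-p_0$, we find
$$\int_{E^c}\frac{q^2}{p_0}\,d(P_0+Q)\le(\sqrt8K+1)^2\frac{D_n}n+1+P_0(E)=1+O(1/n).$$
So the restriction of $Q^n$ to $\Omega_n$ has a $P_0^n$-density with bounded second moment.

Let $R_n$ be rejection regions with $P_0^n(R_n)\to0$. Then $Q^n(R_n\cap\Omega_n)\to0$, and the first part of Theorem 2.3 gives $\mathbb P_n(R_n\cap\Omega_n)\to0$. Thus $\limsup\mathbb P_n(R_n)\le1-e^{-8K^2}$ along the subsequence. ∎

**Proof of Theorem 3.2.** By Lemma 6.3 and the triangle inequality,
$$\max\big\{d(Q^n,P_0^n),\tfrac12d(\mathbb P_n,Q^n)\big\}\le d(\mathbb P_n,P_0^n)\le d(Q^n,P_0^n)+d(\mathbb P_n,Q^n).$$
The formula in Lemma 6.3 shows that $d^2(Q^n,P_0^n)$ has the order $\min\{1,D_n\}$. Now apply (2.2). ∎

**Proof of Theorem 4.1.** Put $\varepsilon=k/n$ and $g=\sum_{i\le k}w_i=1-(1-\varepsilon)p_0/q$. On $E=\{g>2\varepsilon\}$ we have $p_0<q$, so $g\le\varepsilon+1-p_0/q$. There it follows that $g\le2(1-p_0/q)\le4(1-\sqrt{p_0/q})$, and hence $\int_Eg^2d\Lambda\le16D_n$.

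Split the upper left $k\times k$ block of $A$ as $A'+A''$ by integrating over $E^c$ and $E$, respectively. The entries of $A'$ are nonnegative with row sums at most $2\varepsilon$, so $\|A'\|_F^2\le4k\varepsilon^2$. The entries of $A''$ lie in $[0,a_n]$ and sum to at most $16D_n$, so $\|A''\|_F^2\le16a_nD_n$.

Since $w_j\le1/(n-k)$ for $j>k$, all other entries of $A$ are at most $1/(n-k)$. They sum to at most $n$, so their squares sum to at most $n/(n-k)\le1+2\varepsilon$. As $\tau^2=\|A\|_F^2-1$, the first bound in (4.1) follows.

For the second bound it suffices to consider sets $E$ with $P_0(E)\le1/2$. For these, $\sum_iP_i(E)P_i(E^c)\ge nP_0(E)/4$ and $nQ(E)\le2nP_0(E)+2D_n$.

Parts (a) and (b) follow from (4.1) and Theorems 3.2 and 3.1. Part (c) follows from (4.1), (2.2) and $\tau\ge\max_iB_{ii}\ge a_n-1/n$. ∎

**Proof of Theorem 4.2.** Write $v=v_n$. By symmetry and passage to subsequences, we may assume that $z_n=\sqrt{n/v}\,|Q(0,v]-v|$ satisfies $z_n/\log\log n\to\infty$. Under $\mathbb P_n$, the count $N=n\mathbb F_n(v)$ has $\operatorname{Var}N\le \mathrm EN=nQ(0,v]$. Thus $\sqrt N-\sqrt{\mathrm EN}$ is bounded in probability. Also
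$$\big(\sqrt{\mathrm EN}-\sqrt{nv}\big)^2\ge\tfrac16\min\{z_n^2,z_n\sqrt{nv}\}.$$
The noise observations alone ensure $X_{1:n}\le v<X_{n:n}$ with probability tending to $1$. Checking the limits at $0$, $1$ and $\infty$ shows that $\phi_s(x)\ge c_s(\sqrt x-1)^2$ for some $c_s>0$. Hence $nS_n(s)\ge c_s(\sqrt N-\sqrt{nv})^2$ on that event, and $nS_n(s)/\log\log n\to\infty$ in probability. By (4.2), this ratio tends to $1$ under the null. ∎

**Proof of Theorem 4.3.**

*1. The boundary.* Put $\varepsilon=k/n$ and $h_l=\int h(x)h(x-l)\,dx$, so that $\sum_lh_l=1$. Since $Q=P_0$, the entries of $B$ vanish outside the signal block. For large $m$, two signals whose locations differ by $l$ modulo $m$, with $|l|\le m/2$, give the entry $(mh_l-1)/n$. Therefore
$$\tau^2=\varepsilon^2(m\sigma^2-1)\sim\sigma^2n^{r-2\beta}.$$
Part (a) follows from (6.4), and part (c) from Theorem 3.2.

Let $r=2\beta$. The signal block of $A$ dominates that of $B$ and has row sums $\varepsilon$, so $\lambda_1\le\varepsilon\to0$. Also $\delta_n^2\le\sup_{i,x}w_i(x)\le m/n\to0$. Hence Theorem 2.4 applies. By Lyapunov's theorem, $\log L^\circ$ converges under $N_0$ to $N(-\sigma^2/4,\sigma^2/2)$. This is the log-likelihood ratio of a normal shift of size $\sigma/\sqrt2$, which proves (b).

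*2. The tests $S_n(s)$.* Couple the sample with a null sample by replacing the $k$ signals with independent uniform variables. Consider either full sample, or either group of $k$ exchanged variables. Each consists of $N$ independent variables whose average law is uniform. Apply Bernstein's inequality on the grid $j/n$ and use monotonicity. With probability tending to $1$, simultaneously for all $v$, the count in $(0,v]$ differs from $Nv$ by at most
$$C\big(\sqrt{Nv(1-v)\log n}+\log n\big).$$

Let $Z(v)=\sqrt n(\mathbb F_n(v)-v)/\sqrt{v(1-v)}$, define $Z'$ in the same way for the null sample, and put $u_n=(\log n)^5/n$. On the above event, uniformly over $[u_n,1-u_n]$,
$$|Z|,|Z'|\le C\sqrt{\log n},\qquad|Z-Z'|\le C\big(\sqrt{\varepsilon\log n}+(\log n)^{-3/2}\big).$$
On the same interval, Taylor's formula gives
$$nK_s(\mathbb F_n(v),v)=\tfrac12Z(v)^2+O\Big(\frac{|Z(v)|^3}{\sqrt{nv(1-v)}}\Big)=\tfrac12Z(v)^2+o(1),$$
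and likewise for the null sample. So the two suprema of $nK_s$ over this interval differ by $o(1)$.

Since $ku_n\to0$, with probability tending to $1$ no exchanged variable falls outside the interval. The empirical distribution functions then agree there. Since $nu_n\to\infty$, the extreme order statistics lie outside the interval with probability tending to $1$, so they agree too. Thus the two versions of $nS_n(s)$ differ by $o(1)$ in probability. The last claim follows from (4.2). ∎

**Proof of Theorem 4.4.** Add a point $\partial$ to the space. For $N>n$ put $\nu_i=0$ if $n<i\le N$. Let $P_i=\nu_i+b_i\delta_\partial$, where $b_i$ is the missing mass of $\nu_i$. Apply (2.2) to these $N$ distributions.

The point process of the observations different from $\partial$ is sufficient for the two exchangeable laws. Under $\mathbb P_N$ it has law $\Xi$. Under $Q_N^N$ it is a binomial process, which converges to $\Pi_\nu$ in variational distance as $N\to\infty$. The overlap matrix is $(G\oplus0)+bb^T/\sum_ib_i$, and so $\tau_N^2\to\|G\|_F^2$. ∎
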